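# A Sharp Asymmetry Bound and Hidden M♮-Convexity in the Deconvolution Calculus of Strongly Coercive Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volle's formulas for the subdifferential of a deconvolution $f\boxminus g$ either contain a convex hull or assume that $f^*-g^*$ is convex. Let $f$ be a finite, strongly coercive convex function on $\mathbb R^n$. We ask when both restrictions disappear for every $g$, once $g$ is replaced by the least function giving the same deconvolution. If they do, and if $f$ is not a direct sum, then an inequality $f(-x)\le Cf(\lambda x)+C'$ with $\lambda\ge1$ forces $\lambda\ge n$. This bound is attained. For $n\geq2$ we deduce the complete list of even functions $f$ with the property. We also prove that every $f$ with the property is M♮-convex in suitable linear coordinates. No smoothness is assumed.

**Key words:** Deconvolution, approximate minimizer, generating function, asymmetry, M♮-convexity.

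## 0. Introduction

A subdifferential rule is most useful when each subgradient of the result comes from a single subgradient of the data. This paper studies how far the rules of Volle [15] for the deconvolution

$$(f\boxminus g)(x)=\sup\{f(x+u)-g(u):u\in\operatorname{dom}g\}$$

can be improved in this direction.

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and strongly coercive, that is, $f(x)/|x|\to+\infty$ as $|x|\to\infty$. Its conjugate $F=f^*$ is therefore finite. We write $B$ for the closed unit ball, and $I_D,\sigma_D$ for the indicator and support functions of a set $D$.

A proper function $h=f\boxminus g$ will be called an *envelope*. It is lower semicontinuous and convex, and $h^*$ is finite. The least $g$ producing $h$ is $f\boxminus h$, which is again an envelope. So there is no loss in taking $g$ to be an envelope. At points where $h$ is finite and continuous, [15, Thm. 2.6] then gives

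$$\partial h(x)=\operatorname{co}\bigcup_{u\in A_0}\partial f(x+u),\qquad A_0=\{u:f(x+u)-g(u)=h(x)\}.\tag{1}$$

When $f^*-g^*$ is convex, one also has ([14], [15, Prop. 2.7])

$$\partial h(x)=\{p:x+\partial g^*(p)\subset\partial f^*(p)\}.\tag{2}$$

We say that $f$ is *generating* if $f^*-g^*$ is convex for every envelope $g$. This is exactly the condition under which the two rules can be improved.

**PROPOSITION 0.1.** *The following are equivalent:*

(a) *$f$ is generating;*

(b) *for every envelope $g$, formula (1) holds without the convex hull on $\operatorname{dom}(f\boxminus g)$;*

(c) *for every envelope $g$, formula (2) holds on $\operatorname{dom}(f\boxminus g)$.*

*Proof.* Let $g$ be an envelope. Then $h=f\boxminus g$ is an envelope, and an exchange of suprema gives $h=(F-g^*)^*$ (see [3]).

Under (a) we have $F=h^*+g^*$, hence $\partial F=\partial h^*+\partial g^*$. These sets are nonempty, compact and convex, so cancellation gives (2). If $p\in\partial h(x)$ and $u\in\partial g^*(p)$, then $p\in\partial f(x+u)$, and the Fenchel equalities give $u\in A_0$. The other inclusion in (b) is immediate.

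Conversely, note that $u\in A_0$ implies $\partial f(x+u)\subset\partial g(u)$. Under (b) or (c), each $x\in\partial h^*(p)$ therefore has a partner $u\in\partial g^*(p)$ with $x+u\in\partial F(p)$. Thus $\nabla F=\nabla h^*+\nabla g^*$ almost everywhere, and $F-g^*$ differs from $h^*$ by a constant. ∎

We call $f$ a *direct sum* if $f(x_1+x_2)=f_1(x_1)+f_2(x_2)$ for some nontrivial decomposition $\mathbb R^n=X_1\oplus X_2$. Otherwise $f$ is *indecomposable*. The generating property is invariant under affine changes of variable and addition of constants. It passes to the summands, because $h_1(x_1)+f_2(x_2)$ is an envelope for $f$ whenever $h_1$ is one for $f_1$.

Under the standing assumptions on $f$, our results are the following.

- If $f$ is generating and $f(-x)\le Cf(\lambda x)+C'$ with $C>0$ and $\lambda\ge1$, then its indecomposable summands have at most $\lambda$ variables (Theorem 2.1). This is sharp for every integer $\lambda$.
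- For $n\ge2$, an even $f$ is generating iff, in suitable linear coordinates, $f=\sum\varphi_i(x_i)$ with $\varphi_i''=a_i(\varphi_i')$ and $a_i$ positive and convex (Theorem 2.2).
- Every generating $f$ is M♮-convex in suitable linear coordinates (Theorem 2.5).

The word "generating" comes from Polovinkin [12] and Balashov–Polovinkin [1]. Criteria for a set to be generating were given by Karasev [5] and Ivanov [4]. McMullen, Schneider and Shephard [10] showed that centrally symmetric generating polytopes are direct sums of polygons and segments. This is the nearest analogue of Theorem 2.2 in the literature known to us. For functions, Laude, Themelis and Patrinos [8, Ex. 5.4] showed by an example that an envelope can fail to be anisotropically strongly convex, which is their dual form of the convexity of $f^*-g^*$.

For smooth $f$ with positive definite Hessian, (b) is a property of the cost $-f(x-y)$ that Loeper [9] related to the Ma–Trudinger–Wang condition. See [6] for the geometry of translation invariant costs. The criteria of [4, 5, 9] test a given set or cost. Our concern is the global structure that the property imposes.

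Our examples rest on the next statement. For $f\in C^4$ it follows from Kim and McCann's description of nonnegative cross-curvature [7]. We include a proof because less regularity is available here.

**PROPOSITION 0.2.** *Assume that $f$ is $C^2$ with positive definite Hessian, and set $A(p)=\nabla^2f(\nabla F(p))$. If $p\mapsto\xi\cdot A(p)\xi$ is convex for each $\xi$, then $f$ is generating.*

*Proof.* The maps $A$ and $\nabla^2F=A^{-1}$ are locally Lipschitz. Fix $z$ and put

$$\Phi_z(p)=f(\nabla F(p)+z)-f(\nabla F(p)),\qquad v=\nabla f(\nabla F(p)+z).$$

Then $\nabla\Phi_z(p)=\nabla^2F(p)(v-p)$ is locally Lipschitz. Where $A$ is differentiable, the symmetry of $\nabla^3F$ gives, with $\xi=A(p)^{-1}\eta$,

$$\eta\cdot\nabla^2\Phi_z(p)\eta=\xi\cdot\big[A(v)-A(p)-DA(p)(v-p)\big]\xi\ge0.$$

So $\Phi_z$ is convex.

Let $h=\max_i\,(f(\cdot+u_i)-c_i)$ be a finite maximum. Take any $p$ and $x\in\partial h^*(p)$. Since $p$ is a convex combination of the active gradients $\nabla f(x+u_i)$, we have

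$$\Phi_z(p)\le h(x+z)-h(x)\quad\text{for all }z.$$

Conjugating in $z$ shows that $F-h^*$ has an affine minorant which is exact at $p$. Hence $F-h^*$ is convex.

Any envelope $h$ is an increasing limit of finite maxima $h_k$. By compactness of sublevel sets, $h_k^*\to h^*$ pointwise, and the result follows. ∎

## 1. Approximate Minima of a Generating Function

In this section $f$ is generating and normalized by $f(0)=\min f=0$. We set

$$K_r=r\text{-argmin}\,f,\qquad M(R)=\max_{RB}f.$$

For a nonempty compact set $D$, let $\varepsilon_D(p)$ be the least $\varepsilon$ such that $\varepsilon\text{-argmin}(f-\langle\cdot,p\rangle)$ contains a translate of $D$. It increases with $D$, and the convexity of $f$ gives

$$\varepsilon_{(D+D')/2}\le\tfrac12(\varepsilon_D+\varepsilon_{D'}).\tag{3}$$

### 1.1. WALLS

For each $q$, the function $x\mapsto\max_{d\in D}(f(x+d)-q\cdot d)$ is an envelope. Therefore

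$$G_{D,q}(p)=F(p)+\min_x\max_{d\in D}\big(f(x+d)-q\cdot d-p\cdot x\big)$$

is finite and convex in $p$. Write $G_D=G_{D,0}$. The difference $G_{D,q}-G_D$ is bounded, $G_D$ increases with $D$, and $G_{D+a}(p)=G_D(p)+a\cdot p$. Moreover,

$$G_D\le\varepsilon_D+\sigma_D,\qquad \varepsilon_D=G_{D,q}\ \text{ on }q+D^\perp.\tag{4}$$

A unit vector $\nu$ is a *wall* if

$$G_{D,q}(p+t\nu)\le G_{D,q}(p)+t\,\sigma_D(\nu)\quad\text{for all }D,q,p\text{ and }t\ge0.\tag{5}$$

The set $W$ of walls is closed. For $\nu\in W$, (4) and (5) give

$$\varepsilon_D(p+t\nu)\le\varepsilon_D(p)\quad\text{if }D\subset\nu^\perp,\ t\ge0.\tag{6}$$

**LEMMA 1.1.** *The unit vector $\nu$ is a wall in each of the following cases.*

(i) *There are $p_k$ with $|p_k|\to\infty$, $p_k/|p_k|\to\nu$, and $\varepsilon_{RB}(p_k)=o(|p_k|)$ for every $R$.*

(ii) *There are balls in $K_{r_k}$, with radii tending to infinity, that touch $\partial K_{r_k}$ at points $x_k$ with outer unit normals $\nu_k\to\nu$.*

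*In case (ii), any $p_k\in\partial f(x_k)$ satisfy $p_k=|p_k|\nu_k$ and $|p_k|\to\infty$.*

*Proof.* In case (ii), $p_k$ is an outer normal to $K_{r_k}$, hence to the ball. Also $f(x_k)=r_k\to\infty$, so $|p_k|\ge f(x_k)/|x_k|\to\infty$. Testing with $x=x_k-R\nu_k$ gives $G_{RB}(p_k)\le R|p_k|$ for large $k$. Using (4) in case (i), we have in both cases

$$\limsup G_{RB}(p_k)/|p_k|\le R.$$

Given $\delta>0$, any compact $D$ lies in a ball $a+RB$ with $a\cdot\nu+R\le\sigma_D(\nu)+\delta$. Hence $\limsup G_{D,q}(p_k)/|p_k|\le\sigma_D(\nu)$. Apply convexity at the point $p+t(p_k-p)/|p_k|$ of $[p,p_k]$ and let $k\to\infty$. This gives (5). ∎

The next rule slides a set of approximate minimizers towards a wall.

**LEMMA 1.2.** *Let $\nu\in W$, let $r,r'>0$, and let $D\subset K_r$ be nonempty and compact. There is $x$ such that*

$$x+D\subset K_{r+r'},\qquad\sigma_{x+D}(\nu)\ge\sigma_{K_{r'}}(\nu).$$

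*Proof.* Let $h(x)=\max_{x+D}f$. Since $G_D(0)\le h(0)\le r$, (5) gives $h^*(t\nu)\ge F(t\nu)-r-t\sigma_D(\nu)$. By Lagrange duality, with $0$ as a Slater point,

$$\max_{h(x)\le r+r'}\nu\cdot x=\inf_{t>0}\frac{h^*(t\nu)+r+r'}t\ge\inf_{t>0}\frac{F(t\nu)+r'}t-\sigma_D(\nu).$$

The last infimum equals $\sigma_{K_{r'}}(\nu)$. ∎

**LEMMA 1.3.** *Let $\Pi=\{x:\nu_i\cdot x\le c_i,\ i=1,\dots,m\}$ be nonempty, with $\nu_i\in W$. Then $F-(f+I_\Pi)^*$ is nonnegative and convex. Its zero set*

$$Z(\Pi)=\bigcup_{x\in\Pi}\partial f(x)$$

*is therefore closed and convex.*

*Proof.* Put $R=k^2$ and $t_k=k(M(R)+1)$. By (5), $G_{RB}(t_k\nu_i)\le M(R)+t_kR$. Let $x$ attain the minimum defining $G_{RB}(t_k\nu_i)$, and set

$$\tau_{i,k}(z)=f(x+R\nu_i+z)-\max_{x+RB}f.$$

Then $\tau_{i,k}\le0$ on $-R\nu_i+RB$. Fenchel's inequality gives $\tau_{i,k}(z)\ge t_k\nu_i\cdot z-M(R)$. Consider the envelope

$$h_k(z)=\max\Big\{f(z),\ \max_i\tau_{i,k}\big(z-(c_i+\tfrac1k)\nu_i\big)\Big\}.$$

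If $z\in\Pi$ and $|z-c_i\nu_i|^2\le k$ for all $i$, then $h_k(z)=f(z)$. Thus $\liminf h_k^*\ge(f+I_\Pi)^*$.

On the other hand, $h_k\ge f$ and $h_k(z)\ge t_k(\nu_i\cdot z-c_i-2/k)$. So the maximizers defining $h_k^*(p)$ are bounded, and their cluster points lie in $\Pi$. It follows that $h_k^*\to(f+I_\Pi)^*$ pointwise. Each $F-h_k^*$ is convex, hence so is the limit. ∎

### 1.2. A SPLITTING RULE

The following statement is in the spirit of the Cheeger–Gromoll theorem [2].

**PROPOSITION 1.4.** *If $n\ge2$ and $0$ lies in the convex hull of at most $n$ walls, then $f$ is a direct sum.*

*Proof.* Write $\sum\lambda_i\nu_i=0$ with all $\lambda_i>0$. These walls span a subspace $V\ne\{0\},\mathbb R^n$, and

$$V^\perp=\{x:\nu_i\cdot x\le0\text{ for all }i\}.$$

By Lemma 1.3, $G=F-(f+I_{V^\perp})^*$ is convex and $Z=Z(V^\perp)$ is closed and convex.

Let $\pi$ be the orthogonal projection onto $V^\perp$. Minimizing $f-\langle\cdot,p\rangle$ over $V^\perp$ shows that $\pi(Z)=V^\perp$. If $p\in\partial f(z)$ with $z\in V^\perp$, then $f(z)\le\pi(p)\cdot z$. So the fibres of $\pi|_Z$ are bounded.

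The recession cone $U$ of $Z$ therefore satisfies $U\cap V=\{0\}$. By [13, Thm. 9.1], $\pi(U)$ is the recession cone of $\pi(Z)$, namely $V^\perp$. Given $u\in U$, choose $u'\in U$ with $\pi(u')=-\pi(u)$. Then $u+u'\in U\cap V$, so $-u\in U$. Thus $U$ is a subspace complementary to $V$.

The convex function $G$ vanishes on a translate of $U$, so it is constant along $U$. The function $F-G$ is constant along $V$. Hence

$$F(u+v)=(F-G)(u)+G(v)\qquad(u\in U,\ v\in V).$$

Taking conjugates ends the proof. ∎

### 1.3. LIMIT SHAPES

Assume now that $n\ge2$ and that $f$ is indecomposable. A *circuit* is a set of $n+1$ walls with $0$ in the interior of its convex hull. By Proposition 1.4 and Carathéodory's theorem, any $n+1$ walls with $0$ in their convex hull form a circuit.

Let $r_k\to\infty$, and let $c_k+\rho_kB$ be a largest ball in $K_{r_k}$. Then $\rho_k\to\infty$, and strong coercivity gives

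$$P_k:=r_k/\rho_k\to\infty.$$

By maximality, $0$ is in the convex hull of the normals at some contact points $c_k+\rho_k\nu_{i,k}$, $i=0,\dots,n$. Along a subsequence $\nu_{i,k}\to\nu_i$. By Lemma 1.1, $\{\nu_0,\dots,\nu_n\}$ is a circuit.

The supporting half-spaces at these points show that $\operatorname{diam}K_{r_k}=O(\rho_k)$. Also $0\in K_r\subset K_{tr}\subset tK_r$ for $t\ge1$. Along a further subsequence, $c_k/\rho_k\to c$ and

$$K_{tr_k}/\rho_k\to L_t\quad\text{for every }t>0$$

in the Hausdorff metric. We call $(L_t)$ a *limit family*. The $L_t$ are convex bodies, nondecreasing and continuous in $t$, and

$$c+B\subset L_1,\qquad\sigma_{L_1}(\nu_i)=\nu_i\cdot c+1.\tag{7}$$

**LEMMA 1.5.** $L_t=\{x:\nu\cdot x\le\sigma_{L_t}(\nu)\text{ for all }\nu\in W\}$.

*Proof.* Let $z\notin L_t$ and $C_k=K_{tr_k}/\rho_k$. Fix a ball $b+\delta_0B$ contained in $C_k$ for all large $k$. For $0<\delta<\delta_0$, let $\theta_k$ be the largest number with $b+\theta_k(z-b)+\delta B\subset C_k$. For large $k$ we have $0<\theta_k\le1-\gamma$, where $\gamma>0$ does not depend on $k$ or $\delta$.

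This ball touches $\partial C_k$ with some normal $\mu_k$, and

$$\mu_k\cdot b+\delta_0\le\sigma_{C_k}(\mu_k)=\mu_k\cdot b+\theta_k\,\mu_k\cdot(z-b)+\delta.$$

Consequently $\mu_k\cdot z-\sigma_{C_k}(\mu_k)\ge\gamma(\delta_0-\delta)-\delta$, which is positive for small $\delta$. By Lemma 1.1, a cluster point of $(\mu_k)$ is a wall separating $z$ from $L_t$. ∎

A wall $\nu$ is *fixed* for the family if $\sigma_{L_t}(\nu)$ does not depend on $t$. Otherwise it is *moving*.

**LEMMA 1.6.** *A circuit contains at most one moving wall.*

*Proof.* Call a sequence $(p_k)$ *flat* if $\varepsilon_{RB}(P_kp_k)=o(P_k)$ for every $R$.

*Step 1. If $\nu$ is moving, there are $s_k\to s>0$ such that $(s_k\nu)$ is flat.*

The concave functions $\eta_k(t)=\sigma_{K_{tr_k}}(\nu)/\rho_k$ converge on $]0,\infty[$ to a nonconstant nondecreasing function $\eta$. Choose $t_0>0$ where $\eta$ has a positive derivative $1/s$. Let $1/s_k$ be a supergradient of $\eta_k$ at $t_0$, so that $s_k\to s$.

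Let $x_k(t)$ maximize $\nu\cdot x$ on $K_{tr_k}$. The supergradient inequality shows that $x_k(t_0)$ minimizes $f-P_ks_k\langle\cdot,\nu\rangle$. For $\delta>0$ put $d_k=x_k(t_0+\delta)-x_k(t_0)$. At $x_k(t_0+\delta)$ the same function exceeds its minimum by at most $P_k\beta_k\,\nu\cdot d_k$, where

$$\beta_k=\frac{\delta}{\eta_k(t_0+\delta)-\eta_k(t_0)}-s_k\ \longrightarrow\ \beta(\delta)=\frac{\delta}{\eta(t_0+\delta)-\eta(t_0)}-s.$$

For fixed $\delta$, $\nu\cdot d_k$ is of exact order $\rho_k$ and $|d_k|=O(\rho_k)$. So the vectors $z_k=d_k/(\nu\cdot d_k)$ are bounded. By convexity, the segment $J_k=[-2Rz_k,2Rz_k]$ satisfies, for large $k$,

$$\varepsilon_{J_k}(P_ks_k\nu)\le4RP_k\beta_k.$$

Choose $R'$, independent of $k$, so that the disc $\Delta=R'B\cap\nu^\perp$ satisfies $RB\subset(J_k+\Delta)/2$. By (6), $\varepsilon_\Delta(P_ks_k\nu)\le\varepsilon_\Delta(0)\le M(R')$. Now (3) yields

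$$\limsup\varepsilon_{RB}(P_ks_k\nu)/P_k\le2R\beta(\delta).$$

Since $\beta(\delta)\to0$ as $\delta\to0$, the sequence is flat.

*Step 2. Limits of flat sequences can be added.*

Suppose that a circuit contains two moving walls $\nu,\nu'$. Let $\Gamma$ be the set of nonzero limits of flat sequences lying in the plane spanned by $\nu,\nu'$. By Lemma 1.1, the direction of each element of $\Gamma$ is a wall.

Let $p,q\in\Gamma$ be linearly independent, with flat sequences $p_k\to p$ and $q_k\to q$ in that plane. We can write

$$m_k=p_k+a_kq=q_k+b_kp,\qquad a_k,b_k\to1.$$

Put $\Delta=R'B\cap q^\perp$ and $\Delta'=R'B\cap p^\perp$. By (6), both $\varepsilon_\Delta(P_km_k)$ and $\varepsilon_{\Delta'}(P_km_k)$ are $o(P_k)$. For large $R'$, the set $(\Delta+\Delta')/2$ contains any prescribed ball $RB$. By (3), $(m_k)$ is flat, so $p+q\in\Gamma$.

*Step 3. Conclusion.*

By Step 1, $\Gamma$ contains positive multiples $p,q$ of $\nu,\nu'$. By Step 2 and Euclid's algorithm, it contains $ap+bq$ for all coprime positive integers $a,b$. As $W$ is closed, every unit vector in the cone generated by $\nu,\nu'$ is a wall.

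In the positive relation among the members of the circuit, merge the terms in $\nu$ and $\nu'$. We obtain $n$ walls with $0$ in their convex hull, contrary to Proposition 1.4. ∎

**PROPOSITION 1.7.** *For each limit family there are $n$ linearly independent fixed walls that belong to every circuit. If no wall is moving, then $W$ is a circuit and the $L_t$ are simplices.*

*Proof.* Let $D=\{c+\nu_0,\dots,c+\nu_n\}$ and $\nu\in W$. Apply Lemma 1.2 to the $n+1$ contact points in $K_{r_k}$, with $r'=tr_k$, and pass to the limit. We get $x_t$ with

$$x_t+D\subset L_{1+t},\qquad\sigma_{x_t+D}(\nu)\ge\sigma_{L_t}(\nu).$$

By (7), the inclusion implies

$$\nu_i\cdot x_t\le\sigma_{L_{1+t}}(\nu_i)-\sigma_{L_1}(\nu_i)\qquad(i=0,\dots,n).$$

Hence $x_t\to0$ as $t\to0$. If all the $\nu_i$ are fixed, we even have $x_1=0$. So, if $\nu$ is fixed, or if all the $\nu_i$ are fixed, then

$$\nu\cdot c+\max_i\nu\cdot\nu_i=\sigma_D(\nu)\ge\sigma_{L_1}(\nu)\ge\nu\cdot c+1.$$

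This forces $\nu\in\{\nu_0,\dots,\nu_n\}$.

If all the $\nu_i$ are fixed, it follows that $W=\{\nu_0,\dots,\nu_n\}$, and Lemma 1.5 shows that $L_t$ is a simplex. Otherwise exactly $n$ of them are fixed, by Lemma 1.6, and there is no other fixed wall. By Lemma 1.6 again, every circuit contains these $n$ walls. ∎

## 2. Limits of the Deconvolution Calculus

### 2.1. A LOWER BOUND ON THE ASYMMETRY

Let $f$ be generating. Suppose that, for some $\lambda\ge1$, $C>0$ and $C'\in\mathbb R$,

$$f(-x)\le Cf(\lambda x)+C'\quad\text{for all }x.\tag{8}$$

Each summand of $f$ inherits (8), with another constant $C'$. We may thus assume that $f$ is indecomposable and $n\ge2$, and we must show that $\lambda\ge n$.

Normalize $f$ as in Section 1 and take a limit family. The normalizing translation disappears after division by $\rho_k$. So (8) gives a constant $C_1$ with

$$-L_t\subset\lambda L_{C_1t}\quad\text{for all }t>0.$$

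The $n$ independent linear forms of Proposition 1.7 are bounded above on $\bigcup_tL_t$. By the last inclusion they are also bounded below. Hence $L_t$ increases to a convex body $L$ as $t\to\infty$, and $-L\subset\lambda L$.

Choose $k_j\to\infty$ so that $K_{tr_{k_j}}/\rho_{k_j}$ is within $1/j$ of $L_t$ for $t=j$ and $t=j^3$. Put $r'_j=j^2r_{k_j}$. By monotonicity,

$$K_{tr'_j}/\rho_{k_j}\to L\quad\text{for every }t>0.$$

A limit family built from $(r'_j)$ is therefore constant, equal to a positive multiple of $L$. It has no moving wall, so $L$ is a simplex by Proposition 1.7.

Let $v_0,\dots,v_n$ be the vertices of $L$, and $b_0,\dots,b_n$ the barycentric coordinates of $0$. The $i$-th barycentric coordinate of $-v_i/\lambda\in L$ is $b_i(1+1/\lambda)-1/\lambda$. Thus $b_i\ge1/(\lambda+1)$, and summation gives $\lambda\ge n$. We have obtained the following bound.

**THEOREM 2.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, strongly coercive and generating. If (8) holds with $\lambda\ge1$, then every indecomposable summand of $f$ has at most $\lambda$ variables. In particular, $\lambda\ge n$ when $f$ is indecomposable.*

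**REMARKS.** (1) *The bound is attained in every dimension.* Put $x_0=-(x_1+\dots+x_n)$ and

$$f(x)=e^{x_0}+e^{x_1}+\dots+e^{x_n}.$$

Since $-x_i\le n\max_jx_j$, we have $f(-x)\le(n+1)f(nx)$.

Write $\mathbf 1=(1,\dots,1)$, $p=\nabla f(x)$ and $w(p)=e^{x_0}$. Then

$$A(p)=\operatorname{diag}(p)+w(p)(\mathrm{Id}+\mathbf 1\mathbf 1^T).$$

The number $w(p)$ is the least $\tau$ for which $(\tau,p_1+\tau,\dots,p_n+\tau)$ has positive entries with product at least $1$. That constraint is convex, so $w$ is convex. By Proposition 0.2, $f$ is generating.

If $f$ were a direct sum, the projection $T$ onto one summand along the other would satisfy $T^TH=HT$ for every Hessian $H$ of $f$. These Hessians span the matrices $e_ie_i^T$ and $\mathbf 1\mathbf 1^T$. So $e_1,\dots,e_n,\mathbf 1$ would all be eigenvectors of $T^T$, and $T$ would be scalar. Hence $f$ is indecomposable.

(2) *Without (8), the limit shapes need not be simplices.* Let $n\ge2$, let $S$ be symmetric positive definite with negative off-diagonal entries, and take

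$$f(x)=\tfrac12x\cdot S^{-1}x+\sum_ie^{-x_i}.$$

Here $A=S^{-1}+\operatorname{diag}(w)$, where $w=(e^{-x_i})_i$ is the unique solution of

$$w_i=\theta_i\Big(-(Sp)_i+\sum_{j\ne i}|S_{ij}|w_j\Big),$$

and $\theta_i$ is the increasing convex inverse of $\tau\mapsto S_{ii}\tau+\log\tau$. Iteration from $w=0$ gives convex functions of $p$ increasing to this solution. So $f$ is generating.

The Hessian argument above makes $T$ diagonal and commuting with $S$, so $f$ is indecomposable. Its sets of $r$-minimizers, divided by $\sqrt{2r}$, converge to $\{x\ge0:x\cdot S^{-1}x\le1\}$.

### 2.2. EVEN AND NEARLY EVEN FUNCTIONS

Below the threshold $\lambda=2$, the generating functions can be listed completely. For smooth product costs, the role of nonnegative cross-curvature of the factors was identified in [7]. Here the smoothness has to be proved as well.

**THEOREM 2.2.** *Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be convex and strongly coercive. Assume that $f$ is even or, more generally, satisfies (8) with $1\le\lambda<2$. Then $f$ is generating iff, in suitable linear coordinates,*

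$$f(x)=\sum_{i=1}^n\varphi_i(x_i),\qquad\varphi_i\in C^2(\mathbb R),\qquad\varphi_i''=a_i(\varphi_i'),$$

*with each $a_i:\mathbb R\to\,]0,+\infty[$ convex.*

*Proof.* Sufficiency is Proposition 0.2, since $A(p)=\operatorname{diag}(a_i(p_i))$.

Conversely, Theorem 2.1 makes $f$ a sum of functions of one variable. Let $\varphi,\psi$ be two of the summands, so that $\varphi(x)+\psi(y)$ is generating. Let $E_\varphi(\zeta,t)$ be the least $\varepsilon$ such that $\varepsilon\text{-argmin}(\varphi-t\,\cdot)$ contains an interval of length $\zeta$. Define $E_\psi$ likewise.

*The function $E_\varphi(\zeta,\cdot)$ is convex.* Take $t_0<t_1$ and $s>0$, and put $c=\zeta(t_1-t_0)$. The set $D=\{(0,0),(\zeta,-c/s)\}$ is orthogonal to the segment joining $(t_0,0)$ to $(t_1,s)$. By (4), $\varepsilon_D$ is convex on that segment. Moreover,

$$E_\varphi(\zeta,t)\le\varepsilon_D(t,s')\le E_\varphi(\zeta,t)+E_\psi(c/s,s').$$

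Clearly $E_\psi(c/s,0)\to0$ as $s\to\infty$. It therefore suffices to show that

$$\liminf_{s\to\infty}E_\psi(c/s,s)=0.$$

Suppose instead that $E_\psi(c/s,s)\ge\delta>0$ for all large $s$. Starting from a large $y_0$, put $s_j=\psi'_+(y_j)$ and $y_{j+1}=y_j+c/s_j$. Then

$$\delta\le E_\psi(c/s_j,s_j)\le\frac c{s_j}(s_{j+1}-s_j).$$

So $s_j$ grows geometrically and $(y_j)$ is bounded. This is impossible because $\psi$ is finite.

*The function $\varphi$ has the stated form.* Put $u_\zeta=8\zeta^{-2}E_\varphi(\zeta,\cdot)$. At almost every $x$, $\varphi$ has a second order expansion, and there

$$u_\zeta(\varphi'(x))\to\varphi''(x)\quad\text{as }\zeta\to0.$$

The corresponding slopes are unbounded in both directions. The nonnegative convex functions $u_\zeta$ are thus locally uniformly bounded as $\zeta\to0$. A subsequence converges to a finite convex function $a\ge0$, and $\varphi''=a(\varphi')$ almost everywhere.

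If $t$ is the slope of the chord of $\varphi$ over $[x,x+\zeta]$, this interval is optimal in the definition of $E_\varphi(\zeta,t)$. Hence, locally uniformly in $x$,

$$\varphi(x)+\varphi(x+\zeta)-2\varphi(x+\zeta/2)\le2E_\varphi(\zeta,t)=O(\zeta^2).$$

So $\varphi'$ is locally Lipschitz. The equation then shows that $\varphi\in C^2$ and that $\varphi''=a(\varphi')$ everywhere.

Finally, $\varphi'$ is onto and $a$ is locally Lipschitz. A zero of $a$ would make $\varphi'$ constant, by uniqueness for the differential equation. Thus $a>0$. ∎

For instance, $\sum\cosh x_i$ is generating. Functions of a norm behave differently, whatever their growth.

**COROLLARY 2.3.** *Let $n\ge2$ and let $f:\mathbb R^n\to\mathbb R$ be a strongly coercive convex function that depends only on some norm of $x$. Then $f$ is generating iff it is a positive definite quadratic form plus a constant.*

*Proof.* Let $f$ be generating. By Theorem 2.2 it is separable, with a positive definite diagonal Hessian at its minimizer $0$. Its sublevel sets are homothetic, and the small ones are asymptotic to an ellipsoid. After rescaling the coordinates, we can therefore write $f(x)-f(0)=\chi(|x|^2)$. Separability makes the continuous function $\chi$ additive, hence linear. The converse follows from Proposition 0.2. ∎

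### 2.3. M♮-CONVEXITY

Append the coordinate $x_0=-(x_1+\dots+x_n)$, and regard $f$ as a function on the hyperplane $\sum_{i=0}^nx_i=0$. It is *M♮-convex* if it has the following exchange property: whenever $x_i>y_i$, there is $j$ with $x_j<y_j$ such that

$$f(x)+f(y)\ge f(x-\alpha(e_i-e_j))+f(y+\alpha(e_i-e_j))$$

for all sufficiently small $\alpha\ge0$.

By the conjugacy theorem of Murota and Shioura [11], this holds iff

$$(p_0,p)\longmapsto f^*(p-p_0\mathbf 1)\quad\text{is submodular on }\mathbb R^{n+1}.\tag{9}$$

The walls will provide coordinates in which (9) holds.

**LEMMA 2.4.** *Let $n\ge2$, and let $f$ be generating, indecomposable and normalized as in Section 1. Each wall $\mu$ belongs to a circuit whose other members $\nu$ satisfy*

$$F(p+s\mu+t\nu)+F(p)\le F(p+s\mu)+F(p+t\nu)\quad\text{for all }p\text{ and }s,t\ge0.\tag{10}$$

*Proof.* By Lemma 1.3, the sets $Z_c=Z(\{x:\mu\cdot x\le c\})$ are closed and convex. They are nonempty, and they differ from $\mathbb R^n$ because $f\ne f+I_{\{\mu\cdot x\le c\}}$.

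Choose $r_k$ so that a largest ball in $K_{r_k}\cap\{\mu\cdot x\le-k\}$ has radius at least $k$. Some $n+1$ contact normals have $0$ in their convex hull. Each is either $\mu$ or a normal at a point of $\partial K_{r_k}$ with $\mu\cdot x\le-k$. By Lemma 1.1 they converge, along a subsequence, to a circuit.

By the same lemma, each member $\nu\ne\mu$ is the limiting direction of an unbounded sequence that eventually lies in any given $Z_c$. So $\nu$ is a recession direction of every $Z_c$. Since $Z_c\ne\mathbb R^n$, the circuit must contain $\mu$.

Let $F$ be differentiable at $p$ and at $p+t\nu$, and put $c=\mu\cdot\nabla F(p)$. Then $p\in Z_c$, hence $p+t\nu\in Z_c$. This means that

$$\mu\cdot\nabla F(p+t\nu)\le\mu\cdot\nabla F(p).$$

The inequality holds for almost every $p$. The locally Lipschitz function $F(\cdot+t\nu)-F$ is therefore nonincreasing in the direction $\mu$, which is (10). ∎

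**THEOREM 2.5.** *Every strongly coercive generating convex function $f:\mathbb R^n\to\mathbb R$ is M♮-convex in suitable linear coordinates.*

*Proof.* Property (9) holds for convex functions of one variable. It is preserved by direct sums, translations and addition of constants. So we may assume that $f$ is as in Lemma 2.4.

By Proposition 1.7 there is a circuit $\{\nu_0,\dots,\nu_n\}$ such that $\nu_1,\dots,\nu_n$ belong to every circuit. Applying Lemma 2.4 to each $\nu_j$ gives (10) for every pair of distinct members.

Choose positive multiples $v_i$ of the $\nu_i$ with $v_0+\dots+v_n=0$. By (10), the function

$$(p_0,\dots,p_n)\longmapsto F\Big(\sum_{i=0}^np_iv_i\Big)=F\Big(\sum_{i=1}^n(p_i-p_0)v_i\Big)$$

is submodular in each pair of variables, hence submodular. This is (9) in the coordinates $x_i=v_i\cdot x$, $i=1,\dots,n$. ∎

**REMARKS.** (1) The condition is not sufficient: $x_1^4+x_2^4$ is M♮-convex, but Theorem 2.2 shows that it is not generating, since its Hessian vanishes at $0$. We have a complete list of generating functions only under the hypothesis of Theorem 2.2.

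(2) The last two paragraphs of the proof of Proposition 0.2 use only the quasiconvexity of the functions $\Phi_z$. For differentiable, strictly convex and strongly coercive $f$, this quasiconvexity is Loeper's maximum principle [9] for the cost $-f(x-y)$ on $\mathbb R^n\times\mathbb R^n$. Theorems 2.1, 2.2 and 2.5 therefore apply to all such costs that satisfy the principle.
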